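\documentclass[twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}

\title{A Short Proof of a Sharper Variance Bound for Sparse Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Estimating the crash rate of an automated vehicle requires variance reduction, because crashes are rare. The sparse control variates method of Yang \textit{et al}. divides the testing scenarios into strata and uses the components of a mixture importance function as control variates in each stratum. Its main theorem bounds the optimal variance in terms of the best component of each stratum. However, the existing proof centers the strata separately, which takes several estimates and leaves both a residual term and a factor equal to the number of strata. In this paper, we center all strata at one constant. The theorem then follows from a single chain of inequalities, with no auxiliary lemma, and both the factor and the residual term disappear. The same idea determines exactly when the variance is zero. An explicit example attains the new bound.
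\end{abstract}

\begin{IEEEkeywords}
Sparse control variates, mixture importance sampling, variance bound, safety evaluation
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{rashes} are so rare in ordinary traffic that measuring the safety of an automated vehicle by direct observation takes a prohibitive mileage \cite{kalra}. Feng \textit{et al}. \cite{feng} reduced this cost by applying importance sampling to a few critical variables of each scenario. Their importance function is built from a surrogate model, which may describe the tested vehicle poorly. It is therefore prudent to mix several importance functions, and one then wants a guarantee that the poor components do not spoil the good ones.

Control variates provide such guarantees. Owen and Zhou \cite{owen} used the mixture components as control variates and showed that the optimal variance is at most the variance under any one component divided by its weight. He and Owen \cite{he} gave a direct proof of this bound and optimized the weights. Demange-Chryst \textit{et al}. \cite{demange} discussed a form of it with a single component as the control variate. For high-dimensional driving scenarios, Yang \textit{et al}. \cite{yangconf,yang} introduced sparse control variates (SCV), which act separately on $L+1$ strata defined by the number of critical variables. Their main theorem \cite[Theorem~2]{yang} extends the Owen--Zhou bound to this setting.

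The only earlier proof of that theorem known to us is the one in \cite{yang}. It separates the strata by Jensen's inequality, substitutes the Owen--Zhou coefficients in a stratum, computes the resulting mean, expands the variance into three sums, and estimates each sum. The goal of this paper is to make the separation, the mean and the expansion unnecessary.

The idea is as follows. A variance is at most the mean square distance from any constant, and a mean square splits exactly over disjoint strata. We therefore want one constant that suits all strata. The stratum without critical variables has no control parameter, so it dictates the constant. Every other stratum can be shifted to that constant, because the mixture is itself a linear combination of its components.

Two ingredients are due to Owen and Zhou \cite{owen} and are also used in \cite{yang}: comparing the optimum with one explicit choice of coefficients, and bounding the mixture below by one weighted component. That the control variates span the constants is also known \cite[Section~3.1]{he}. Our contribution is the common center, which has two consequences. First, it gives a proof of a few lines that treats all strata at once. Second, it removes the factor $L+1$ and the residual terms from the bound. No result of the cited papers is assumed in any proof below.

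Section~\ref{sec:prelim} fixes the sampling model, and Section~\ref{sec:problem} states the estimator and the bound of \cite{yang}. Section~\ref{sec:theory} contains the proofs, the main one being that of Theorem~\ref{thm:main}. Section~\ref{sec:case} works out an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Naturalistic Driving Environment}

We use the discrete model of \cite{yang}. Let $\X$ be a finite or countable set of scenarios with naturalistic distribution $p$, and let $A$ be the crash event. The crash rate is
\begin{equation}
  \mu=\sum_{x\in\X}f(x),\qquad f(x)\triangleq\Prob(A|x)p(x).
\end{equation}

\subsection{Naturalistic and Adversarial Driving Environment}

A scenario consists of critical variables $x_c=(x_{c_1},\dots,x_{c_l})$ and other variables $x_{-c}$, where $l\in\{0,\dots,L\}$ depends on the scenario. The scenarios with exactly $l$ critical variables form the stratum $\X_l$, which contributes $\mu_l\triangleq\sum_{x\in\X_l}f(x)$ to $\mu$.

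Fix importance functions $q_1,\dots,q_J$ and weights $\alpha_j\geqslant0$ summing to one. Each critical variable is drawn from their mixture, and the other variables keep their naturalistic laws. The sampling distribution is thus
\begin{equation}
  \label{eq:product}
  q_\alpha(x)=p(x_{-c})\prod_{\ell=1}^l\sum_{j=1}^J\alpha_jq_j(x_{c_\ell}),\quad x\in\X_l,
\end{equation}
where conditioning on the earlier part of the scenario is suppressed. For $\bj\in\J_l\triangleq\{1,\dots,J\}^l$ and $x\in\X_l$, write
\begin{equation}
  \alpha_\bj\triangleq\prod_{\ell=1}^l\alpha_{j_\ell},\qquad
  q_\bj(x)\triangleq p(x_{-c})\prod_{\ell=1}^lq_{j_\ell}(x_{c_\ell}).
\end{equation}
The set $\J_0$ contains only the empty tuple, for which $\alpha_\bj=1$ and $q_\bj=p$. Multiplying out Eq.~\eqref{eq:product} gives
\begin{equation}
  \label{eq:mix}
  q_\alpha=\sum_{\bj\in\J_l}\alpha_\bj q_\bj\quad\text{on }\X_l,\quad l=0,\dots,L.
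\end{equation}

\section{Problem Formulation}
\label{sec:problem}

\subsection{Sparse Control Variates}

Real control parameters $\beta=(\beta_{l,\bj})$ define the functions
\begin{equation}
  \tilde h_l\triangleq\sum_{\bj\in\J_l}\beta_{l,\bj}q_\bj\quad\text{on }\X_l.
\end{equation}
The parameters are free for $l\geqslant1$. The stratum $\X_0$ is not controlled, so its single parameter is fixed at $\beta_0=0$. For $x\in\X_l$ with $q_\alpha(x)>0$, the adjusted testing result is
\begin{equation}
  Z_\beta(x)\triangleq\frac{f(x)-\tilde h_l(x)}{q_\alpha(x)}.
\end{equation}
Given independent $X_1,\dots,X_n\sim q_\alpha$, the SCV estimator is
\begin{equation}
  \label{eq:estimator}
  \tilde\mu_{q_\alpha,\beta}=\frac1n\sum_{i=1}^nZ_\beta(X_i)+\sum_{l=1}^L\theta_l,
\end{equation}
where $\theta_l\triangleq\E_{q_\alpha}[\tilde h_l\I_{\X_l}/q_\alpha]$ and $\I$ denotes an indicator. Cancelling $p(x_{-c})$ in $Z_\beta$ gives the form in \cite[Eqs.~(21)--(22)]{yang}. The estimator has variance $\sigma^2_{q_\alpha,\beta}/n$, where
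\begin{equation}
  \sigma^2_{q_\alpha,\beta}\triangleq\Var_{q_\alpha}(Z_\beta).
\end{equation}

\subsection{The Variance Bound}

As in \cite[Eq.~(33)]{yang}, the quality of an importance function $q$ on a stratum is measured by
\begin{equation}
  \label{eq:sigma}
  \sigma^2_{l,q}\triangleq\sum_{x\in\X_l}\frac{[f(x)-\mu_lq(x)]^2}{q(x)}.
\end{equation}
We use this notation for $l=0$ as well. A term with $q(x)=0$ is read as $0$ if $f(x)=0$ and as $+\infty$ otherwise (see Section~\ref{subsec:zero}). Minima over $\bj$ range over the tuples with $\alpha_\bj>0$. The variance of the uncontrolled stratum is
\begin{equation}
  \label{eq:sigma0}
  \sigma^2_{0,p,\beta_0}=\sum_{x\in\X}\big[\Prob(A|x)\I_{\X_0}(x)-\mu_0\big]^2p(x).
\end{equation}

With $L'=L+1$, the main theorem of \cite{yang} asserts that every minimizer $\beta^*$ of $\sigma^2_{q_\alpha,\beta}$ satisfies
\begin{equation}
  \label{eq:target}
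  \begin{aligned}
    \sigma^2_{q_\alpha,\beta^*}
    &\leqslant L'\sigma^2_{0,p,\beta_0}\\
    &\quad+L'\sum_{l=1}^L\min_{\bj\in\J_l}
    \left\{\frac{\sigma^2_{l,q_\bj}}{\alpha_\bj}+3\left(\frac{\mu_l}{\alpha_\bj}\right)^2\right\}.
  \end{aligned}
\end{equation}

\section{Theoretical Analysis}
\label{sec:theory}

Each theorem of this section implies the theorem with the same number in \cite{yang}. The three proofs are independent of one another.

\subsection{Accuracy Analysis}

For completeness, we recall why the estimator is unbiased. The argument is that of \cite{yang}.

\begin{theorem}
  If $q_\alpha>0$ wherever $f>0$, then $\E_{q_\alpha}[\tilde\mu_{q_\alpha,\beta}]=\mu$ for every fixed $\beta$.
\end{theorem}

\begin{IEEEproof}
  The hypothesis gives $\E_{q_\alpha}[f/q_\alpha]=\mu$. Hence $\E_{q_\alpha}[Z_\beta]=\mu-\sum_{l=1}^L\theta_l$, and Eq.~\eqref{eq:estimator} has mean $\mu$.
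\end{IEEEproof}

\subsection{Efficiency Analysis}

We now prove the main theorem in a stronger form.

\begin{theorem}
  \label{thm:main}
  Every minimizer $\beta^*$ of $\sigma^2_{q_\alpha,\beta}$ satisfies
  \begin{equation}
    \label{eq:main}
    \sigma^2_{q_\alpha,\beta^*}\leqslant
    \sum_{l=0}^L\min_{\bj\in\J_l}\frac{\sigma^2_{l,q_\bj}}{\alpha_\bj}.
  \end{equation}
  In particular, Eq.~\eqref{eq:target} holds.
\end{theorem}

\begin{IEEEproof}
  For $l=0,\dots,L$, let $\bk_l$ attain the minimum in Eq.~\eqref{eq:main}, and take
  \begin{equation}
    \label{eq:choice}
    \tilde h_l=\mu_lq_{\bk_l}-\mu_0q_\alpha.
  \end{equation}
  This is admissible: by Eq.~\eqref{eq:mix} it is a linear combination of the $q_\bj$, with $\beta_0=\mu_0-\mu_0=0$. On $\X_l$ we have $Z_\beta-\mu_0=(f-\mu_lq_{\bk_l})/q_\alpha$ and $q_\alpha\geqslant\alpha_{\bk_l}q_{\bk_l}$. Therefore
  \begin{equation}
    \begin{aligned}
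      \sigma^2_{q_\alpha,\beta^*}
      &\leqslant\Var_{q_\alpha}(Z_\beta)
      \leqslant\E_{q_\alpha}\big[(Z_\beta-\mu_0)^2\big]\\
      &=\sum_{l=0}^L\sum_{\substack{x\in\X_l\\q_\alpha(x)>0}}
      \frac{[f(x)-\mu_lq_{\bk_l}(x)]^2}{q_\alpha(x)}\\
      &\leqslant\sum_{l=0}^L\frac{\sigma^2_{l,q_{\bk_l}}}{\alpha_{\bk_l}},
    \end{aligned}
  \end{equation}
  which is Eq.~\eqref{eq:main}. Its term $l=0$ is $\sigma^2_{0,p}$, the part of the sum in Eq.~\eqref{eq:sigma0} with $x\in\X_0$. Thus Eq.~\eqref{eq:target} follows term by term.
\end{IEEEproof}

\begin{remark}
  In our notation, the choice made in \cite{yang} for $l\geqslant1$ is $\tilde h_l=\mu_lq_{\bk_l}-(\mu_l/\alpha_{\bk_l})q_\alpha$. It offsets the results in $\X_l$ by $\mu_l/\alpha_{\bk_l}$. With one stratum, as in \cite{owen}, such an offset does not affect the variance. With several strata the offsets differ, and estimating their effect produces the term $3(\mu_l/\alpha_{\bk_l})^2$. That term is therefore due to the choice of coefficients and is not forced by stratification. In Eq.~\eqref{eq:choice} all offsets equal $\mu_0$, so there is nothing to estimate. When $\X=\X_1$, Eq.~\eqref{eq:main} is exactly the Owen--Zhou bound.
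\end{remark}

\subsection{Optimality Analysis}

A common offset also identifies all cases of zero variance.

\begin{theorem}
  \label{thm:zero}
  The minimal variance $\sigma^2_{q_\alpha,\beta^*}$ is zero if and only if, for each $l=0,\dots,L$, the function $f$ agrees on $\{x\in\X_l:q_\alpha(x)>0\}$ with a linear combination $g_l$ of the $q_\bj$, $\bj\in\J_l$.
\end{theorem}

\begin{IEEEproof}
  Given such $g_l$, write $g_0=\lambda p$ and take $\tilde h_l=g_l-\lambda q_\alpha$. This is admissible by Eq.~\eqref{eq:mix}, and $Z_\beta$ is the constant $\lambda$. Conversely, if $Z_{\beta^*}$ is a constant $\lambda$, then $g_l=\tilde h_l+\lambda q_\alpha$ has the required properties.
\end{IEEEproof}

\begin{remark}
  Theorem~3 of \cite{yang} obtains zero variance by assuming that only $\X_1$ is sampled, that $\Prob(A|x)=\Prob(A|x_c)$, and that $q_1(x_c)=\Prob(A|x_c)p(x_c)/\mu$. Then $f=\mu q_1$ on $\X_1$, so Theorem~\ref{thm:zero} applies. A single stratum is not necessary, however. For instance, the condition holds for any $L$ if $q_1$ is the naturalistic law and $\Prob(A|x)$ is constant on each stratum.
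\end{remark}

\section{An Exactly Solvable Case Study}
\label{sec:case}

\subsection{Scenarios}

Fix $L\geqslant1$, $J\geqslant2$, positive weights $\alpha_j$, a tuple $\bk\in\J_L$ and $\varepsilon\in(0,1)$. A scenario is a pair $x=(x_c,u)$, with critical variables $x_c\in\J_L$ and one other variable $u\in\{0,1\}$. Thus $\X=\X_L$. Under $p$ all variables are independent, each critical variable equals $j$ with probability $\alpha_j$, and $u=1$ with probability $\varepsilon$. Let $q_j$ be the point mass at $j$, so that $q_\alpha=p$. A crash occurs exactly at $x=(\bk,1)$, which gives $\mu_L=\alpha_\bk\varepsilon$.

\subsection{Sharpness of the Bound}

Here $Z_\beta=\I_A-\beta_{L,x_c}/\alpha_{x_c}$, and the subtracted term is an arbitrary function of $x_c$. Hence
\begin{equation}
  \label{eq:exact}
  \sigma^2_{q_\alpha,\beta^*}
  =\E_p\big[\Var_p(\I_A\,|\,x_c)\big]
  =\alpha_\bk\varepsilon(1-\varepsilon).
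\end{equation}
On the support of $q_\bk$ we have $f/q_\bk=\alpha_\bk u$, so $\sigma^2_{L,q_\bk}=\alpha_\bk^2\varepsilon(1-\varepsilon)$. Every other $q_\bj$ misses the crash and has $\sigma^2_{L,q_\bj}=+\infty$. Equality therefore holds in Eq.~\eqref{eq:main}, and its right side cannot be multiplied by a constant smaller than one.

\subsection{Zero Denominators}
\label{subsec:zero}

The example also shows that the convention following Eq.~\eqref{eq:sigma} is already needed for Eq.~\eqref{eq:target}. If terms with $q(x)=0<f(x)$ were simply omitted, every $\bj\ne\bk$ would have $\sigma^2_{L,q_\bj}=\mu_L^2$. The right side of Eq.~\eqref{eq:target} would then be $O(\varepsilon^2)$, contradicting Eq.~\eqref{eq:exact} for small $\varepsilon$.

\section{Conclusion}
\label{sec:conclusion}

We have proved the variance bound for sparse control variates by measuring all strata from the single constant $\mu_0$. The proof uses only the mixture identity and the fact that a variance is at most any mean square deviation. It yields a bound that has neither the factor $L+1$ nor the residual terms, and that can be attained. Like the theorems of \cite{yang}, the variance results concern optimal control parameters and exactly known $\theta_l$. The finite-sample effect of estimating these quantities from the testing results is not treated here and remains to be studied.

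\end{document}
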